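# Optimal Codes for the Symmetric Discrepancy above a Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest binary codes with prescribed minimum symmetric discrepancy, a parameter introduced by Cotardo and Ravagnani for the binary asymmetric channel. For every channel with crossover probabilities $0<p<q<1/2$ we show that there is a critical rate $R^*\in(0,1)$, depending only on the asymmetry parameter $\gamma$. At rates strictly between $R^*$ and $1$, we determine the maximum size of a long code up to a relative error whose exact order we find, and show that the optimal codes are essentially Hamming balls. Below $R^*$ the balls lose an exponential factor, and at $R^*$ the rate function is not differentiable. We also prove that $R^*=\gamma^{-2+o(1)}$ as $\gamma\to\infty$. Finally, at any fixed rate between $R^*$ and $1$, codes of nearly optimal symmetric discrepancy are decoded incorrectly with probability tending to one. This includes rates below capacity whenever $\gamma\ge5$.

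## Introduction

In [1], Cotardo and Ravagnani attach two parameters to a code $C\subseteq\mathbb F_2^n$ used over the binary asymmetric channel: the *minimum discrepancy* $\delta(C)$ and the *minimum symmetric discrepancy* $\hat\delta(C)$. Both depend on the channel through a single number $\gamma\ge1$, and both equal the minimum Hamming distance when $\gamma=1$. Each yields an upper bound on the failure probability of maximum likelihood decoding [1, Theorem 3.6]. This leads them to study the largest sizes $\mathcal A(n,\Delta)$ and $\hat{\mathcal A}(n,\Delta)$ of a code with $\delta(C)\ge\Delta$ and $\hat\delta(C)\ge\Delta$, respectively.

The later work that we know of concerns $\delta$. Zhang, Jin and Feng [12] characterize the codes meeting the Singleton, Hamming and Plotkin bounds of [1] and give constructions from bent functions. Zheng, Wang and Fan [13] obtain optimal codes from symmetric designs. At the level of rates, the problem for $\delta$ is the classical one. Indeed, [1, Propositions 4.5 and 4.8] and a passage to a constant-weight subcode show that $\mathcal A(n,\Delta)$ is within a factor $n+1$ of the largest size of a code of Hamming distance at least $2\Delta/(\gamma+1)$.

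Much less is known about $\hat\delta$. The comparison with the Hamming metric in [1, Proposition 4.5] only gives $\hat{\mathcal A}(n,\Delta)\le2^n$ when $\Delta$ is negative, and [1, Theorem 4.10] gives linear constraints on the weight distribution. Negative values are far from a marginal case: we will see that every long code of rate larger than a constant times $\gamma^{-2}\log(2\gamma)$ has negative minimum symmetric discrepancy.

**Our contribution.** Fix $\gamma>1$, write $\Delta=-(\gamma-1)\rho n$, and let $h$ be the binary entropy function. The Hamming ball of radius $\rho n$ around $0$ has minimum symmetric discrepancy at least $\Delta$ and asymptotic rate $h(\rho)$ for $0<\rho\le1/2$. We prove that there is a sharp threshold $\rho^*\in(0,1/2)$ for its optimality.

For $\rho$ in a compact subinterval of $(\rho^*,1/2)$ and $n$ large, we obtain
$$\hat{\mathcal A}(n,\Delta)=\big(1+\Theta(n^{-t})\big)\,|L|.$$
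Here $L$ is an explicit ball with boundedly many outer layers removed, and $t\ge1$ is an explicit integer. Moreover, every optimal code contains $L$ (Theorem 3.2). For $0\le\rho<\rho^*$ there are exponentially larger codes, and the rate function has a corner at $\rho^*$ (Theorem 2.2). We do not compute $\rho^*$ exactly, but we estimate it both for large $\gamma$ and for $\gamma$ close to $1$ (Theorem 4.1).

These results limit what $\hat\delta$ can say about decoding. At a fixed rate between $R^*=h(\rho^*)$ and $1$, a nearly optimal value of $\hat\delta(C)$ forces the probability of correct decoding to be exponentially small (Theorem 5.2). For many channels this happens at rates where reliable codes exist (Corollary 5.3).

Our starting point, implicit in [1, Lemma 4.9], is that these codes are packings of Hamming balls whose radius depends on the weight of the center. Codes with weight-dependent correction capability were studied by Zhou, Jiang and Bruck [14], under a worst-case reliability requirement. Our tools are classical: the bounds for constant-weight codes in [3, 4, 5] and Sperner's shadow count [11]. Our use of shortening is a constant-weight version of the spoiling operations of Manin [7].

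## 1. Preliminaries and Notation

We fix real numbers $0<p<q<1/2$. The channel acts independently on the coordinates, with $\mathbb P(1\mid0)=p$ and $\mathbb P(0\mid1)=q$, and $\mathbb P^n(y\mid x)$ is its transition probability on $\mathbb F_2^n$.

**Notation 1.1.** We let
$$\gamma:=\log_{\frac q{1-p}}\Big(\frac p{1-q}\Big),\qquad \theta:=\frac{\gamma-1}{\gamma+1}.$$
By [1, Lemma 2.2] we have $\gamma>1$, so $0<\theta<1$. Vectors are identified with their supports. Thus $|x|$ is the Hamming weight of $x$, and $d^{\rm H}(x,y)=|x|+|y|-2|x\cap y|$. Unless stated otherwise, $\log$ and $h$ are in base $2$.

We take the expression in [1, Lemma 2.9(5)] as the definition of $\hat\delta$.

**Definition 1.2.** The **symmetric discrepancy** of $x,y\in\mathbb F_2^n$ is
$$\hat\delta(x,y):=d^{\rm H}(x,y)-(\gamma-1)|x\cap y|=|x|+|y|-(\gamma+1)|x\cap y|.$$
A **code** is a set $C\subseteq\mathbb F_2^n$ with at least two elements, and $\hat\delta(C)$ is the minimum of $\hat\delta$ over its pairs of distinct elements. A set is **$\Delta$-admissible** if $\hat\delta(x,y)\ge\Delta$ for all its distinct elements $x,y$. The largest size of such a set is $\hat{\mathcal A}(n,\Delta)$.

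**Notation 1.3.** The real numbers $\Delta$ and $\rho$ are always related by $\Delta=-(\gamma-1)\rho n$. We let
$$r_j:=\theta(j-\rho n)=\frac{\Delta+(\gamma-1)j}{\gamma+1},\qquad w:=\lfloor\rho n+1/\theta\rfloor.$$
So $w$ is the largest integer with $r_w\le1$, and $w>\rho n$. The **rate function** is the nondecreasing function
$$\hat R(\rho):=\limsup_{n\to\infty}\frac1n\log\hat{\mathcal A}\big(n,-(\gamma-1)\rho n\big).$$
For real $r$, we denote by $B(n,j,r)$ the largest size of a set of vectors of weight $j$ in $\mathbb F_2^n$ with pairwise Hamming distances at least $2r$.

**Lemma 1.4.** The following hold:

1. $\hat\delta(x,y)\ge\Delta$ if and only if $d^{\rm H}(x,y)\ge r_{|x|}+r_{|y|}$,
2. $\hat\delta(x,y)\ge|y|-\gamma|x|$, with equality if $x\subseteq y$,
3. $\max_jB(n,j,r_j)\le\hat{\mathcal A}(n,\Delta)\le\sum_jB(n,j,r_j)$,
4. $\hat R(\rho)\ge h(\rho)$ for $0\le\rho\le1/2$.

*Proof.* Eliminating $|x\cap y|$ gives $2\hat\delta(x,y)=(\gamma+1)d^{\rm H}(x,y)-(\gamma-1)(|x|+|y|)$, which is (1). Part (2) follows from $|x\cap y|\le|x|$, and (3) follows from (1). Since $r_j\le0$ for $j\le\rho n$, the ball of radius $\rho n$ around $0$ is $\Delta$-admissible. This gives (4). ∎

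We next collect four known facts on constant-weight codes. The first two go back to Johnson [4], the third is due to Graham and Sloane [3], and the last is the constant-weight Elias bound; see [5, 6].

**Lemma 1.5.** The following hold:

1. If $0\le j'\le j$ and $0\le n'-j'\le n-j$, then $B(n,j,r)/\binom nj\le B(n',j',r)/\binom{n'}{j'}$.
2. If $0\le s\le j$ is an integer with $s<r$, then $B(n,j,r)\le\binom nj/\binom{n-j+s}s$.
3. For every integer $s\ge1$ we have $B(n,j,s+1)\ge\binom nj/(2n)^s$.
4. Suppose that $n\to\infty$, $j/n\to\omega$ and $r/n\to\sigma$. If $0\le J\le\min\{\omega,1-\omega\}$ and $J(1-J)\le\sigma$, then $\log B(n,j,r)\le n(h(\omega)-h(J))+o(n)$.

*Proof.* Let $C$ attain $B(n,j,r)$, and let $X$ be any set of vectors of weight $j$. By averaging, some image of $C$ under a coordinate permutation has at least $|C||X|/\binom nj$ elements in $X$. For (1), let $X$ consist of the vectors with a prescribed pattern of weight $j-j'$ on the last $n-n'$ coordinates.

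For (2), two elements of $C$ have no common subset of size $j-s$. Hence $|C|\binom js\le\binom n{j-s}$, which is the claim.

For (3), the result of [3] states that $B(n,j,s+1)\ge\binom nj/Q^s$ for every prime power $Q\ge n$. We take $Q\le2n$.

Part (4) is trivial for $J=0$. Otherwise we may decrease $J$ slightly and assume that $0<J<\min\{\omega,1-\omega\}$ and $J(1-J)<\sigma$. Write $\omega=\beta(1-J)+(1-\beta)J$ with $0<\beta<1$. Let $X$ consist of the vectors of weight $j$ having $\lfloor(1-J)\beta n\rfloor$ ones among the first $\lfloor\beta n\rfloor$ coordinates. Then $\log|X|=nh(J)+o(n)$.

Take $N$ elements of $X$ at pairwise distance at least $2r$, of which $N_i$ have a one in position $i$. Concavity on each of the two blocks of coordinates gives
$$rN(N-1)\le\sum_{i=1}^nN_i(N-N_i)\le nN^2\big(J(1-J)+o(1)\big).$$
Thus $N$ is bounded, and $|C|=O\big(\binom nj/|X|\big)$. ∎

## 2. The Critical Rate

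In this section we show that the values of $\rho$ for which the ball has optimal rate form an interval, and we study $\hat R$ at its left endpoint.

**Definition 2.1.** The **critical radius** and the **critical rate** are
$$\rho^*:=\inf\{\rho\in[0,1/2]:\hat R(\rho)=h(\rho)\},\qquad R^*:=h(\rho^*).$$
The set contains $1/2$, and both numbers depend only on $\gamma$.

**Theorem 2.2.** We have $0<\rho^*<1/2$, and the following hold:

1. $\hat R(\rho)=h(\rho)$ for $\rho^*\le\rho\le1/2$, while $\hat R(\rho)>h(\rho)$ for $0\le\rho<\rho^*$.
2. There is $\kappa<h'(\rho^*)$ such that $\hat R(\rho)\ge R^*-\kappa(\rho^*-\rho)$ for $0\le\rho<\rho^*$. In particular, $\hat R$ is not differentiable at $\rho^*$.

The proof needs some preparation. We begin with a sufficient condition for the ball to have optimal rate.

**Lemma 2.3.** Let $0<\rho<1/2$. Suppose that $h(\omega)\le h(\rho)+h(J)$ whenever
$$\rho<\omega\le1/2,\qquad 0<J<\omega,\qquad J(1-J)=\theta(\omega-\rho).\tag{2.1}$$
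Then $\hat R(\rho)=h(\rho)$.

*Proof.* By Lemma 1.4, it suffices to prove $\log B(n,j,r_j)\le nh(\rho)+o(n)$ along any sequence with $j/n\to\omega_0$. Put $\omega=\min\{\omega_0,1-\omega_0\}$. If $\omega\le\rho$, we use $B(n,j,r_j)\le\binom nj$.

Otherwise, $r_j/n$ tends to a limit that is at least $\theta(\omega-\rho)$. If $\theta(\omega-\rho)\ge\omega(1-\omega)$, we apply Lemma 1.5(4) with $J=\omega$. If not, we apply it with the solution $J$ of (2.1). ∎

**Proposition 2.4.** We have $R^*\ge\log(4/e)/(\gamma+1)^2$ and $\rho^*\le1/(\gamma+1)$.

*Proof.* Put $\alpha=1/(\gamma+1)$ and $j=\lfloor\alpha n\rfloor$. Vectors $x,y$ of weight $j$ have $\hat\delta(x,y)<0$ exactly when $|x\cap y|>2\alpha j$. For fixed $x$ and uniformly random $y$,
$$\mathbb E\,2^{|x\cap y|}=\sum_{S\subseteq x}\Pr(S\subseteq y)\le(1+j/n)^j\le e^{\alpha j}.$$
So each $x$ excludes at most a fraction $(e/4)^{\alpha j}$ of the vectors of weight $j$, itself included. A greedy choice gives $\hat R(0)\ge\alpha^2\log(4/e)$. Since $\hat R$ is nondecreasing, $R^*\ge\hat R(0)$.

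For the second bound we apply Lemma 2.3 with $\rho=\alpha$, so that $\theta=1-2\rho$. Under (2.1),
$$\omega(1-\omega)-\rho(1-\rho)=(\omega-\rho)(1-\omega-\rho)\le\theta(\omega-\rho)=J(1-J).$$
The function $\psi(a)=h(a)/(a(1-a))$ decreases on $(0,1/2]$, because
$$\psi(a)\ln2=\frac{\ln(1/a)}{1-a}+\frac{\ln(1/(1-a))}a=\int_0^\infty\frac{(2y+1)\,dy}{(y+1)\big(y^2+y+a(1-a)\big)}.$$
Therefore $h(\omega)\le\psi(\omega)\big(\rho(1-\rho)+J(1-J)\big)\le h(\rho)+h(J)$. ∎

The threshold is sharp because a heavier code that merely ties with the ball can be shortened into one that beats every smaller ball. We now make this precise.

**Definition 2.5.** Let $0<\rho<1/2$. A number $\omega\in(\rho,1]$ is a **rival** of $\rho$ if there are sequences $n_i\to\infty$, $\rho_i\to\rho$ and $j_i$ with $j_i/n_i\to\omega$ such that
$$\log B\big(n_i,j_i,\theta(j_i-\rho_in_i)\big)\ge n_ih(\rho)-o(n_i).$$

**Lemma 2.6.** Let $\omega$ be a rival of $\rho$, and put $\kappa=(h(\omega)-h(\rho))/(\omega-\rho)$. Then $\kappa<h'(\rho)$, and for all $0\le\rho'<\rho$ we have
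$$\hat R(\rho')\ge h(\rho)-\kappa(\rho-\rho')>h(\rho').$$

*Proof.* The two strict inequalities follow from the strict concavity of $h$. For the remaining one, fix $0<\lambda<(\omega-\rho)/(\omega-\rho')$. We write $n,j$ for $n_i,j_i$ and put
$$r=\theta(j-\rho_in),\qquad j'=\lfloor\lambda j\rfloor,\qquad n'=j'+\lfloor\lambda(n-j)\rfloor.$$
For large $i$ we have $\theta(j'-\rho'n')=\theta\lambda(\omega-\rho')n+o(n)\le r$. Lemmas 1.4(3) and 1.5(1) then give
$$\hat{\mathcal A}\big(n',-(\gamma-1)\rho'n'\big)\ge B(n',j',r)\ge B(n,j,r)\binom{n'}{j'}\Big/\binom nj.$$
Since $n'=\lambda n+O(1)$ and $j'/n'\to\omega$, we obtain
$$\hat R(\rho')\ge h(\omega)-\frac{h(\omega)-h(\rho)}\lambda.$$
As $\lambda$ increases to $(\omega-\rho)/(\omega-\rho')$, the right side tends to $h(\omega)-\kappa(\omega-\rho')=h(\rho)-\kappa(\rho-\rho')$. ∎

The next two lemmas control the weights far from $\rho n$ and the weights close to it, respectively.

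**Lemma 2.7.** Let $I\subset(\rho^*,1/2)$ be a compact interval and let $\eta>0$. There is $c>0$ such that, for all large $n$, all $\rho\in I$ and all $(\rho+\eta)n\le j\le n$, we have $B(n,j,r_j)\le2^{n(h(\rho)-c)}$.

*Proof.* Otherwise, for each $i$ there is a counterexample with $c=1/i$ and $n\ge i$. Passing to a subsequence, we find $\rho\in I$ with a rival $\omega\ge\rho+\eta$. By Lemma 2.6, $\hat R(\rho')>h(\rho')$ for all $0\le\rho'<\rho$. Hence $\rho^*\ge\rho$, a contradiction. ∎

**Lemma 2.8.** Let $0<\rho_0<1/2$. There is $\eta>0$, depending only on $\gamma$ and $\rho_0$, such that for every fixed integer $t\ge1$,
$$\sum_{\substack{j\le(\rho+\eta)n\\ r_j>t}}B(n,j,r_j)=O\Big(n^{-t}\binom nw\Big)$$
uniformly for $\rho_0\le\rho\le1/2$.

*Proof.* Put $K=\rho_0^{-2/\theta}$ and $\eta=1/(24K)$. For $j$ in the sum let $s=\lceil r_j\rceil-1$. Then $t\le s\le\eta n$, $s\le j\le3n/4$, and
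$$0<j-w\le r_j/\theta\le2s/\theta.$$
For $i\ge w$ we have $\binom n{i+1}\le\binom ni/\rho_0$, so $\binom nj\le K^s\binom nw$. Moreover, $\binom{n-j+s}s\ge(n/(4s))^s$. Lemma 1.5(2) now gives
$$B(n,j,r_j)\le f(s)\binom nw,\qquad\text{where } f(s):=(4Ks/n)^s.$$
For $2\le s\le\eta n$ we have $f(s)/f(s-1)\le4eKs/n<1/2$. Each value of $s$ comes from at most $\lceil1/\theta\rceil$ values of $j$. Thus the sum is at most $2\lceil1/\theta\rceil f(t)\binom nw$. ∎

*Proof of Theorem 2.2.* Proposition 2.4 gives $0<\rho^*<1/2$.

(1) For $\rho<\rho^*$ the claim follows from Definition 2.1 and Lemma 1.4(4). For $\rho^*<\rho<1/2$, Lemmas 1.4(3) and 2.7 give $\hat R(\rho)\le h(\rho+\eta)$ for all small $\eta>0$, and so $\hat R(\rho)=h(\rho)$. The two endpoints follow from the monotonicity of $\hat R$, the bound $\hat R\le1$, and Lemma 1.4(4).

(2) We show that $\rho^*$ has a rival. Take $\eta$ from Lemma 2.8 with $\rho_0=\rho^*/2$, and choose $\rho_i\in[\rho_0,\rho^*)$ tending to $\rho^*$. Fix $i$ and use the parameter $\rho_i$. The terms with $j\le(\rho_i+\eta)n$ contribute at most $2^{nh(\rho_i)+o(n)}$ to the sum in Lemma 1.4(3). This is clear for $j\le w$, and for the other terms it follows from Lemma 2.8 with $t=1$.

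Since $\hat R(\rho_i)>h(\rho_i)$, there are $n_i\ge i$ and $j_i>(\rho_i+\eta)n_i$ with
$$B\big(n_i,j_i,\theta(j_i-\rho_in_i)\big)\ge2^{n_ih(\rho_i)}.$$
Any limit point of $j_i/n_i$ is at least $\rho^*+\eta$, and is therefore a rival of $\rho^*$. Lemma 2.6 gives the stated inequality. The left difference quotients of $\hat R$ at $\rho^*$ are then at most $\kappa$, whereas the right derivative is $h'(\rho^*)$ by (1). ∎

**Remark 2.9.** For the Hamming metric, Manin [7] and Manin and Marcolli [8] ask whether the asymptotic rate function is differentiable. Theorem 2.2 says nothing about that case, which is $\gamma=1$. It shows that the analogous function has a corner, at a rate strictly between $0$ and $1$, for every $\gamma>1$.

## 3. Optimal Codes

We now pass from rates to cardinalities and describe the optimal codes for $\rho^*<\rho<1/2$.

**Notation 3.1.** Alongside $w$ we use three more integers:
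$$m:=\Big\lfloor\frac{\gamma-\Delta}{\gamma-1}\Big\rfloor\le w=\Big\lfloor\frac{\gamma+1-\Delta}{\gamma-1}\Big\rfloor,\qquad u:=\lceil\Delta+\gamma w\rceil,\qquad t:=\lceil r_u\rceil-1.$$
Note that $m$ is the largest integer with $r_{m-1}+r_m\le1$. We have $u-w=\lceil(\gamma+1)r_w\rceil$ and $1-\theta<r_w\le1$. It follows that $3\le u-w<\gamma+2$ and $1<r_u<\gamma+1$, so $1\le t\le\lceil\gamma\rceil$. Finally, we let
$$L:=\{x:|x|<m\}\cup\{x:m\le|x|\le w,\ |x|\equiv w\ (\mathrm{mod}\ 2)\}.$$

**Theorem 3.2.** Let $I\subset(\rho^*,1/2)$ be a compact interval. There are $c_1,c_2>0$, depending only on $\gamma$ and $I$, such that the following hold for all large $n$ and all $\rho\in I$:

1. Every $\Delta$-admissible set of maximum size consists of $L$ together with vectors of weight at least $u$.
2. $(1+c_1n^{-t})\,|L|\le\hat{\mathcal A}(n,\Delta)\le(1+c_2n^{-t})\,|L|$.

We first solve the problem restricted to weights below $u$.

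**Lemma 3.3.** For large $n$ and all $\rho\in I$, the set $L$ is the unique largest $\Delta$-admissible subset of $\{x:|x|<u\}$.

*Proof.* Distinct $x,y\in L$ satisfy $r_{|x|}+r_{|y|}\le2$. By Lemma 1.4(1), we only need to check pairs at distance one. Their weights are $j-1$ and $j$ with $j\le m$, and then $r_{j-1}+r_j\le1$. So $L$ is admissible.

Let $C$ be an admissible set with all weights below $u$. Write $C_j$ for its part of weight $j$, and put $E_j=\binom nj-|C_j|$. We bound $|C\setminus L|$ in two steps.

*Weights at most $w$.* The weights in this range that do not occur in $L$ are the numbers $j-1$ with $m<j\le w$ and $j\equiv w\pmod 2$. For such $j$ we have $r_{j-1}+r_j>1$. Hence none of the $n-j+1$ vectors of weight $j$ containing a given element of $C_{j-1}$ lies in $C$. Double counting gives
$$|C_{j-1}|\le\frac j{n-j+1}E_j\le(1-\varepsilon)E_j,\tag{3.1}$$
where $\varepsilon>0$ depends only on $I$, since $\max I<1/2$.

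*Weights $j$ with $w<j<u$.* If $y\in C_j$ and $x\subseteq y$ has weight $w$, then $\hat\delta(x,y)=j-\gamma w<\Delta$, so $x\notin C$. We count these vectors $x$.

Since $r_j>1$, the elements of $C_j$ are at pairwise distance greater than two. They therefore have exactly $j|C_j|$ subsets of size $j-1$ in total. By double counting, any family $F$ of sets of size $i>w$ has at least $\frac i{n-i+1}|F|\ge\rho|F|$ subsets of size $i-1$. Iterating, we obtain
$$E_w\ge j\rho^{j-1-w}|C_j|\ge n\rho^{\gamma+1}|C_j|.\tag{3.2}$$

The layers $j$ in (3.1) and the layer $w$ are contained in $L$. Summing (3.1), and summing (3.2) over its boundedly many values of $j$, we get
$$|C\setminus L|\le\big(1-\varepsilon+O(1/n)\big)\,|L\setminus C|.$$
For large $n$ this shows that either $C=L$ or $|C|<|L|$. ∎

*Proof of Theorem 3.2.* If $|x|\le w$ and $|y|\ge u$, then $\hat\delta(x,y)\ge u-\gamma w\ge\Delta$ by Lemma 1.4(2). So in any admissible set we may replace the vectors of weight below $u$ by $L$. Part (1) now follows from Lemma 3.3. We also obtain
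$$B(n,u,r_u)\le\hat{\mathcal A}(n,\Delta)-|L|\le\sum_{j\ge u}B(n,j,r_j).$$

For large $n$ we have $w<u\le n/2$. Since $r_u\le t+1$, Lemma 1.5(3) bounds the left side from below by $\binom nw/(2n)^t$.

On the right side, $r_j>t$ for every $j\ge u$. Take $\eta$ from Lemma 2.8 with $\rho_0=\min I$. The terms with $j\le(\rho+\eta)n$ sum to $O\big(n^{-t}\binom nw\big)$. By Lemma 2.7, the remaining terms sum to an exponentially small multiple of $\binom nw$. These estimates are uniform because $t\le\lceil\gamma\rceil$.

Finally, $\binom nw\le|L|=O\big(\binom nw\big)$ since $\max I<1/2$. This proves (2). ∎

**Example 3.4.** Let $\gamma=3$, for which Theorem 4.1 below gives $\rho^*\le1/8$. Let $k$ be an integer with $k/n$ in a compact subinterval of $(1/8,1/2)$. For $\Delta=3-2k$ we find $m=w=k$ and $t=2$, so
$$\hat{\mathcal A}(n,3-2k)=\big(1+\Theta(n^{-2})\big)\sum_{j\le k}\binom nj.$$
For $\Delta=4-2k$ we find $m=k-1$, $w=k$ and $t=2$. The same formula holds with the term $j=k-1$ omitted. In both cases [1, Proposition 4.5] gives the upper bound $2^n$.

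## 4. Bounds

In this section we locate the threshold more precisely. In particular, Theorem 3.2 covers almost the whole range of rates when $\gamma$ is large.

**Theorem 4.1.** The following hold:

1. If $\gamma\ge5/2$, then $\rho^*\le1/(\gamma^2-1)$, and hence
$$\frac1{2(\gamma+1)^2}<R^*\le h\Big(\frac1{\gamma^2-1}\Big).$$
In particular, $R^*=\gamma^{-2+o(1)}$ as $\gamma\to\infty$.
2. As $\gamma\to1$,
$$\frac12-o(1)\le\frac{1/2-\rho^*}{\theta\ln(1/\theta)}\le1+o(1).$$

*Proof.* The lower bound in (1) follows from Proposition 2.4. In the rest of the proof we measure $h$ and $\hat R$ with natural logarithms.

(1) We verify the condition of Lemma 2.3 for $\rho=1/(\gamma^2-1)$. Let $\omega$ and $J$ satisfy (2.1), and put
$$g=\gamma-1,\qquad\xi=(\gamma+1)J,\qquad z=J/\rho=g\xi,\qquad S=\rho+J.$$
From (2.1) we get $\omega-S=J(1-\theta-J)/\theta=\rho\,\xi(2-\xi)$. If $\xi\ge2$, then $\omega-\rho\le J$ and $h(\omega)\le h(\rho)+h(\omega-\rho)\le h(\rho)+h(J)$. So we assume $\xi<2$ and let
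$$U=\ln(1+z),\qquad V=z\ln(1+1/z),\qquad W=\ln\frac\gamma{1+z}.$$
Subadditivity of entropy, applied to the indicators of two disjoint events of probabilities $\rho$ and $J$, gives
$$h(\rho)+h(J)\ge h(S)+\rho(U+V).$$
On the other hand, $h'(S)\le\ln(1/S)\le U+2W$, and so by concavity
$$h(\omega)\le h(S)+\rho\,\xi(2-\xi)(U+2W).$$
It is therefore enough to prove
$$2\xi(2-\xi)W\le(1-\xi)^2U+V.\tag{4.1}$$

For $\xi\ge1$ we have $W\le0$, and (4.1) holds. Let $\xi<1$. The inequality $\ln y\le(y-1)/\sqrt y$ for $y\ge1$ gives $W\le g(1-\xi)/\sqrt{\gamma(1+z)}$. The inequality $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$ gives
$$\sqrt{UV}\ge\frac{2z}{\sqrt{(2+z)(2z+1)}}\ge\frac{4z}{3(1+z)}.$$
The right side of (4.1) is at least $2(1-\xi)\sqrt{UV}$. Thus (4.1) follows once we show $9(2-\xi)^2(1+g\xi)\le16\gamma$. The AM–GM inequality for the three numbers $2-\xi$, $2-\xi$, $2\xi+2/g$ gives
$$9(2-\xi)^2(1+g\xi)\le\frac{4(2g+1)^3}{3g^2}.$$
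This is at most $16(g+1)$ exactly when $6g+1\le4g^3$, which holds for $g\ge3/2$.

(2) Fix $a>0$ and let $\rho=1/2-a\theta\ln(1/\theta)$, with $\theta\to0$. Both $h'(\rho)$ and $h'(\rho+\theta)$ equal $(4a+o(1))\theta\ln(1/\theta)$.

Suppose that $a<1/2$. In (2.1) put $v=\omega-\rho$, so that $v\le\theta\ln(1/\theta)$ and $J\ge\theta v$. For small $\theta$,
$$h(J)\ge\theta v\ln\frac1{\theta v}\ge(2-o(1))\,v\,\theta\ln(1/\theta)\ge vh'(\rho)\ge h(\omega)-h(\rho),$$
where $o(1)$ does not depend on $v$. Lemma 2.3 gives $\rho^*\le\rho$.

Suppose that $a>1$, and take $j=\lfloor(\rho+\theta)n\rfloor$, so that $r_j\le\theta^2n$. A Hamming ball of radius $2\theta^2n$ has at most $e^{nh(2\theta^2)}$ elements. A greedy choice among the vectors of weight $j$ therefore gives
$$\hat R(\rho)-h(\rho)\ge\theta h'(\rho+\theta)-h(2\theta^2)=(4a-4+o(1))\,\theta^2\ln(1/\theta).$$
This is positive for small $\theta$, so $\rho<\rho^*$ by Theorem 2.2(1). ∎

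## 5. Unsuccessful Decoding

We now examine how codes with nearly optimal $\hat\delta$ perform on the channel.

**Definition 5.1** ([1, Definitions 2.4 and 3.4]). The maximum likelihood decoder $D_C$ maps $y$ to the codeword $x$ maximizing $\mathbb P^n(y\mid x)$, and fails if that codeword is not unique. The **probability of unsuccessful decoding** is
$$\mathrm{PUD}(C):=1-\frac1{|C|}\sum_{x\in C}\ \sum_{y:\,D_C(y)=x}\mathbb P^n(y\mid x).$$

**Theorem 5.2.** Fix $R^*<R<1$, and let $\rho\in(\rho^*,1/2)$ satisfy $h(\rho)=R$. The following hold:

1. The largest value of $\hat\delta(C)$ over codes $C\subseteq\mathbb F_2^n$ with $|C|\ge2^{nR}$ is $-(\gamma-1)\rho n+o(n)$.
2. There are $\varepsilon,c>0$, depending only on $p,q,R$, such that for large $n$ every code with $|C|\ge2^{nR}$ and $\hat\delta(C)\ge-(\gamma-1)(\rho+\varepsilon)n$ satisfies
$$\mathrm{PUD}(C)\ge1-2^{-cn}.$$

*Proof.* (1) For $\rho'>\rho$, the ball of radius $\rho'n$ eventually has at least $2^{nR}$ elements. For $\rho^*<\rho'<\rho$, Theorem 2.2 gives $\hat R(\rho')=h(\rho')<R$.

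(2) Choose $\eta>0$ so small that $\omega:=\rho+2\eta<1/2$ and
$$\beta:=2^{h(\omega)-R}\big(1-\omega(p+q)\big)<1.$$
Let $c'$ be given by Lemma 2.7 for this $\eta$ and the interval $[\rho,\rho+\eta]$. Choose $0<\varepsilon\le\eta$ with $h(\rho+\varepsilon)\le R+c'/2$. Applying that lemma with the parameter $\rho+\varepsilon$, we see that $C$ has at most $(n+1)2^{n(R-c'/2)}$ codewords of weight greater than $\omega n$.

For the other codewords, put $\pi(1)=\omega$, $\pi(0)=1-\omega$ and $\pi^n(x)=\prod_i\pi(x_i)$. If $|x|\le\omega n$, then $\pi^n(x)\ge2^{-nh(\omega)}$. Each $y$ is decoded to at most one codeword, so
$$\begin{aligned}
\sum_{\substack{x\in C\\|x|\le\omega n}}\ \sum_{y:\,D_C(y)=x}\mathbb P^n(y\mid x)
&\le2^{nh(\omega)}\sum_{y\in\mathbb F_2^n}\max_{x\in\mathbb F_2^n}\pi^n(x)\,\mathbb P^n(y\mid x)\\
&=2^{nh(\omega)}\Big(\sum_{b\in\mathbb F_2}\max_{a\in\mathbb F_2}\pi(a)\,\mathbb P(b\mid a)\Big)^n.
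\end{aligned}$$
The four numbers $\pi(a)\mathbb P(b\mid a)$ sum to one. Both numbers with $b=1$ are at least $\omega p$, and both with $b=0$ are at least $\omega q$. Hence the last bracket is at most $1-\omega(p+q)$. Dividing by $|C|\ge2^{nR}$ gives
$$1-\mathrm{PUD}(C)\le(n+1)2^{-c'n/2}+\beta^n,$$
as required. ∎

Above capacity every code fails, so the theorem is of most interest when $R^*$ is below capacity. We give two sufficient conditions. For each $\gamma>1$, the second holds on all sufficiently reliable channels with that parameter.

**Corollary 5.3.** Suppose that $\gamma\ge5$, or that $h(q)+h(1/(\gamma+1))<1$. Then $R^*$ is smaller than the capacity of the channel. At every rate strictly between the two, there are codes with PUD tending to $0$, while the codes maximizing $\hat\delta$ have PUD tending to $1$.

*Proof.* Capacity does not increase if $(p,q)$ is replaced by $(p',q')$ with $p\le p'\le1/2$ and $q\le q'\le1/2$. Indeed, the second channel is the first followed by a binary channel with crossover probabilities $p'-bp$ and $q'-bq$, where $b=(1-p'-q')/(1-p-q)$. In particular, the capacity is at least $1-h(q)$. Together with Proposition 2.4, this settles the second case.

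If $\gamma\ge5$, the definition of $\gamma$ gives $p(1-p)^5\le q^5(1-q)<1/64$. The function $a(1-a)^5$ is unimodal on $[0,1]$, exceeds $1/64$ at $a=0.02$, and equals $1/64$ at $a=1/2$. So $p<0.02$. Using the channel $(0.02,0.5)$ with input $1$ of probability $0.4$, we see that the capacity is at least
$$h(0.212)-0.4-0.6\,h(0.02)>0.26.$$
On the other hand, $R^*\le h(1/24)<0.25$ by Theorem 4.1.

The last assertion follows from Shannon's coding theorem [2, 10] and Theorem 5.2. ∎

**Example 5.4.** Let $p=0.001$ and $q=0.1$, so that $\gamma\approx2.956$. Theorem 4.1 gives $R^*<0.56$, and the uniform input shows that the capacity exceeds $0.75$. At every rate in $[0.56,0.75]$ reliable communication is possible, but not with codes maximizing $\hat\delta$.

**Remark 5.5.** Theorem 5.2 limits any improvement of [1, Theorem 3.6(2)]. Fix $R^*<R<1$ and let $M=\lceil2^{nR}\rceil$. Consider an upper bound on the PUD that is valid for all codes of length $n$ and size $M$ with $\hat\delta(C)\ge\Delta$. If this class is nonempty, it contains a code maximizing $\hat\delta$. So for large $n$ the bound is at least $1-2^{-cn}$, whatever the value of $\Delta$. Further information about the code, such as the weight distribution used in [1], is therefore necessary.

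## 6. Conclusions

For $0<p<q<1/2$, we determined the asymptotic size and the structure of optimal codes for the symmetric discrepancy at rates between $R^*$ and $1$. We showed that this range is sharp and that the rate function has a corner at its lower end. In this range, maximizing $\hat\delta$ produces codes that cannot be decoded reliably. This contrasts with the fact that $\hat\delta$ itself matches the channel, in the sense of [9]: for a fixed received vector it differs from $\delta$ by a constant, and so it ranks codewords by likelihood [1, Theorem 2.5].

We have not determined $\hat R(\rho)$ for $0\le\rho<\rho^*$, nor the exact value of $\rho^*$. Both depend on the unknown optimal rates of constant-weight codes. It also remains open whether, on every asymmetric channel, codes maximizing $\hat\delta$ fail at some rate below capacity.

## References

[1] G. Cotardo and A. Ravagnani, *Parameters of codes for the binary asymmetric channel*, arXiv:2011.08101.

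[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[3] R. L. Graham and N. J. A. Sloane, *Lower bounds for constant weight codes*, IEEE Trans. Inform. Theory **26** (1980), 37–43.

[4] S. M. Johnson, *A new upper bound for error-correcting codes*, IRE Trans. Inform. Theory **8** (1962), 203–207.

[5] V. I. Levenshtein, *Upper-bound estimates for fixed-weight codes*, Probl. Inform. Transm. **7** (1971), 281–287.

[6] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[7] Yu. I. Manin, *A computability challenge: asymptotic bounds and isolated error-correcting codes*, arXiv:1107.4246.

[8] Yu. I. Manin and M. Marcolli, *Error-correcting codes and phase transitions*, arXiv:0910.5135.

[9] G. Séguin, *On metrics matched to the discrete memoryless channel*, J. Franklin Inst. **309** (1980), 179–189.

[10] C. E. Shannon, *A mathematical theory of communication*, Bell Syst. Tech. J. **27** (1948), 379–423 and 623–656.

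[11] E. Sperner, *Ein Satz über Untermengen einer endlichen Menge*, Math. Z. **27** (1928), 544–548.

[12] A. Zhang, X. Jin and K. Feng, *Optimal combinatorial neural codes with matched metric $\delta_r$: characterization and constructions*, arXiv:2112.07903.

[13] X. Zheng, S. Wang and C. Fan, *Optimal combinatorial neural codes via symmetric designs*, Des. Codes Cryptogr. (2025).

[14] H. Zhou, A. Jiang and J. Bruck, *Nonuniform codes for correcting asymmetric errors in data storage*, arXiv:1209.0740.
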